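\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RD}{R_{\mathrm{DBPT}}}

\title{\bf A Short Proof of Second-Order Accuracy for the Transform-Resampled Double Bootstrap in System Reliability Assessment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower confidence limits for the reliability of a system often have to be computed from small samples of component lifetimes.
\citet{GHL} proposed a double bootstrap percentile limit with transformed resamples and stated that its coverage error is $O(n^{-1})$.
Their proof takes this rate from the theory of prepivoting, which rests on Edgeworth expansions.
We give a short direct proof with no Edgeworth or Cornish--Fisher expansion.
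It uses the Berry--Esseen bound in total variation, applied to the two halves of the sample, and the rotation invariance of the normal law.
The proof needs six moments of the log-lifetimes and a smooth positive density at the mission time.
We show that the statement is false under the printed assumptions of continuity and four moments, that six cannot be lowered, and that the density condition cannot be omitted.
\end{abstract}

\noindent{\it Keywords:} System reliability assessment; Double bootstrap; Coverage error; Approximate pivot.

\section{Introduction}

This article concerns confidence limits for the reliability of a system when only its components have been tested, a problem that goes back to \citet{Buehler}.
Exact limits are hard to compute for large systems.
With $n$ observations per component, the delta method and the bootstrap percentile method generally have one-sided coverage errors of order $n^{-1/2}$.
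The double bootstrap \citep{Hall86,Beran,Martin} reduces this to $n^{-1}$ by calibrating the percentile level in a second layer of resampling.

\citet{GHL} made the double bootstrap affordable for log-location-scale components.
Their \emph{double bootstrap percentile with transformed resamples} (DBPT) draws the second-layer random numbers once and shares them among all first-layer resamples.
Their main result, Theorem~4, states that the resulting lower confidence limit (LCL) lies in $[0,1]$ and has coverage $1-\alpha+O(n^{-1})$.

The existing proof has two parts.
The first removes the simulation error by the ergodic recycling lemma of \citet{NG} and a Borel--Cantelli argument.
The second, which contains the rate, is a quotation from \citet{Beran}.
The standard way to establish such a rate is to derive Edgeworth expansions uniformly in the parameter, invert them, and check that the terms of order $n^{-1/2}$ cancel \citep[Section~3.11]{Hall92}.
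The later treatments of nested resampling known to us also use such expansions \citep{CH,McC,Koike,HLY}.

We prove the result directly.
First, we compare the sampling distributions at two nearby parameter values without expanding either one: up to a negligible error, the two experiments differ by a small rotation of a nearly normal vector.
Second, we treat the shared resamples by Chebyshev's inequality, because their dependence turns out to be irrelevant.
Third, we correct the hypotheses.
Theorem~4 of \citet{GHL} assumes only continuous lifetime distributions with four moments, and in that form it is false.
We prove its full conclusion, for every coherent system, under the smallest possible order of moments and a local smoothness condition.
Both conditions hold for every lifetime family that those authors consider.

Several ingredients are classical.
That calibration makes a percentile limit behave like a studentized one is the idea of prepivoting \citep{Beran,Hall92}.
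Writing a convolution in terms of differences from normal laws is the device of \citet{Berg}, and replacing summands one at a time is that of \citet{Lind}.
Our contribution is to combine these with the rotation, so that no expansion is needed.

Section~\ref{sec:model} describes the model and the algorithm.
Section~\ref{sec:main} states the theorem and explains the argument.
Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:concl} concludes.
The proofs are in the appendix.

\section{System Reliability and the Double Bootstrap}\label{sec:model}

\subsection{System and component models}

Fix a mission time $t$ and a level $\alpha\in(0,1)$.
A coherent system with $s$ independent components has reliability $R=\psi(r_1,\dots,r_s)$, where $r_i$ is the reliability of component $i$ at time $t$.
The function $\psi:[0,1]^s\to[0,1]$ is a polynomial with positive partial derivatives on $(0,1)^s$.
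We observe $n\ge2$ independent lifetimes of each component.

The log-lifetime of component $i$ is $\mu_i+\sigma_iZ_i$, where $Z_i$ has a known distribution function $F_i$.
An affine change of $Z_i$ alters neither the model nor the reliability estimates, so we give $Z_i$ mean $0$ and variance $1$.
With $\eta_i=(\log t-\mu_i)/\sigma_i$ we have
\[
R=h(\eta):=\psi\bigl(1-F_1(\eta_1),\dots,1-F_s(\eta_s)\bigr).
\]
Estimating $\mu_i$ and $\sigma_i$ by the sample mean and standard deviation of the log-lifetimes gives $\hat R=h(\hat\eta)$, where
\begin{equation}\label{eq:est}
\hat\eta_i=\frac{\eta_i-\bar Z_i}{M_i},\qquad
M_i^2=\frac{\overline{Z_i^2}-\bar Z_i^{\,2}}{1-\eps^2},\qquad \eps=n^{-1/2},
\end{equation}
and bars denote sample means.
Exponential components with rate $\lambda_i$ are also allowed.
For these, $Z_i$ is standard exponential, $F_i(x)=1-e^{-x}$, $\eta_i=\lambda_it$ and $\hat\eta_i=\eta_i/\bar Z_i$.

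Stack the pairs $(Z_i,Z_i^2)$ into one vector, using $Z_i$ alone for an exponential component.
For continuous $F_i$ with four moments, an invertible affine map turns it into a vector $Y\in\mathbb R^d$ with mean zero and identity covariance.
The data provide independent copies $Y_1,\dots,Y_n$, and
\begin{equation}\label{eq:m}
\hat\eta=m(\eta,\eps W,\eps),\qquad W=\eps(Y_1+\dots+Y_n).
\end{equation}
The law of $W$ does not depend on $\eta$.
By \eqref{eq:est}, the map $m(\theta,y,\eps)$ is smooth near $(\eta,0,0)$ and even in $\eps$.
It satisfies $m(\theta,0,0)=\theta$, and its derivative in $y$ at $(\theta,0,0)$ has rank $s$.

\subsection{The percentile limit with transformed resamples}

Draw independent copies $W_1^*,\dots,W_B^*$ and $W_1^{**},\dots,W_C^{**}$ of $W$, and put
\[
\eta_j^*=m(\hat\eta,\eps W_j^*,\eps),\qquad
\hat R_j^*=h(\eta_j^*),\qquad
\hat R_{jl}^{**}=h\bigl(m(\eta_j^*,\eps W_l^{**},\eps)\bigr).
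\]
The LCL is defined through order statistics:
\begin{equation}\label{eq:dbpt}
\hat u_j=\frac1C\sum_{l=1}^C I(\hat R_{jl}^{**}\le\hat R),\qquad
\hat\alpha=\hat u_{(\lceil B\alpha\rceil)},\qquad
\RD=\hat R^*_{(\lceil B\hat\alpha\rceil)},
\end{equation}
with $\hat R^*_{(0)}=0$.
This is Algorithm~2 of \citet{GHL}.\footnote{That algorithm stores $1-F_i(\theta_i)$ and recovers $\theta_i$ through $F_i^{-1}$ before each resampling step. Under (C2) below, the recovery is exact for $\theta$ near $\eta$, which is the only case our proof uses. The auxiliary statistics are taken to have the law of $(\bar Z_i,M_i)$, as in the general branch of their Algorithm~1.}

\section{Second-Order Accuracy}\label{sec:main}

\subsection{The coverage theorem}

We assume the following for each component.
\begin{itemize}
\item[(C1)] $F_i$ is continuous and has a finite sixth moment.
\item[(C2)] $F_i$ is three times continuously differentiable near $\eta_i$, and $F_i'(\eta_i)>0$.
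\end{itemize}
Weibull, log-normal, log-logistic and exponential components satisfy both conditions at every $t>0$.

\begin{theorem}\label{thm:main}
Under {\rm(C1)} and {\rm(C2)}, the limit $\RD$ lies in $[0,1]$, and
\[
\limsup_{B,C\to\infty}\bigl|\Pb(R\ge\RD)-(1-\alpha)\bigr|=O(n^{-1}).
\]
\end{theorem}

As in the proof of \citet{GHL}, the resampling sizes tend to infinity for each fixed $n$.
They may do so at any relative rate.

\subsection{Two approximate pivots}

Let $\tau(\theta)$ be the length of the gradient of $y\mapsto h(m(\theta,y,0))$ at $y=0$.
By (C2), $h$ is $C^3$ near $\eta$ and $\nabla h(\eta)\ne0$, so $\tau$ is positive and $C^2$ near $\eta$.
Writing $\theta'=m(\theta,\eps w,\eps)$, define the standardized and studentized errors
\begin{equation}\label{eq:TS}
T_\theta(w)=\frac{h(\theta')-h(\theta)}{\eps\,\tau(\theta)},\qquad
S_\theta(w)=\frac{h(\theta)-h(\theta')}{\eps\,\tau(\theta')},
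\end{equation}
with the value zero wherever a formula is undefined.

To first order, each of these is the projection of $w$ on a unit vector that depends on $\theta$.
Moving from $\eta$ to $\theta$ turns this vector through an angle $O(|\theta-\eta|)$.
Only the non-normal part of the law of $W$, which has size $O(\eps)$, is affected by a rotation.
The distribution functions of $T_\theta(W)$ and $S_\theta(W)$ therefore change by $O(\delta_\theta)$, where
\[
\delta_\theta=\eps\,(\eps+|\theta-\eta|).
\]
This is Lemma~\ref{lem:pivot}.
At $\theta=\hat\eta$ and at $\theta=\eta_j^*$, the quantity $\delta_\theta$ is of order $n^{-1}$.

Let $H_\theta$ be the distribution function of $T_\theta(W)$.
Let $J$ be that of $S_\eta(W)$, and let $q=\inf\{x:J(x)\ge\alpha\}$.
The number $\hat u_j$ estimates $H_{\eta_j^*}(S_{\hat\eta}(W_j^*))$, so $\hat\alpha$ is close to $H_\eta(q)$.
Taking the percentile at level $\hat\alpha$ then undoes $H_\eta$.
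Hence $\RD$ is close to $\hat R+\eps\tau(\hat\eta)q$, the limit one would use if the law of the studentized error were known.
Since $H_\eta$ cancels, it never has to be expanded.
The appendix makes this argument precise.

\section{Counterexamples}\label{sec:examples}

The next result explains why our conditions differ from the printed ones.
It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sharp}
{\rm(a)} Theorem~\ref{thm:main} is false if {\rm(C2)} is omitted.

{\rm(b)} For each $p\in[4,6)$ there are a one-component model and a mission time with the following properties.
The lifetime has moments of all orders, the log-lifetime has a smooth positive density and a finite $p$th absolute moment, and for all but countably many $\alpha$,
\[
n\liminf_{B,C\to\infty}\bigl|\Pb(R\ge\RD)-(1-\alpha)\bigr|\longrightarrow\infty .
\]
\end{theorem}

Thus four moments do not suffice, whether they are required of the lifetime or of its logarithm.
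Part (b) uses the fractional correction to the central limit theorem that a power tail produces; see \citet{Hall79} and \citet{LBBB}.

\section{Conclusions}\label{sec:concl}

The second-order accuracy of the DBPT limit follows from a first-order normal approximation and the symmetry of the normal law.
Besides being short, this argument reaches the sharp order of six moments.
The standard Edgeworth theorem with remainder $O(n^{-1})$ would ask for four moments of $(Z_i,Z_i^2)$, that is, eight of $Z_i$.
The proof applies unchanged when the second layer is drawn afresh for each $j$.

We do not claim that three derivatives in (C2) are the fewest possible.
Censored data, for which \eqref{eq:m} is not available, remain to be treated.

\appendix
\section{Proofs}

Throughout, $n$ is large, and $K$ denotes a positive constant that depends only on the model, $t$ and $\alpha$ and may change from line to line.
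We write $\gamma$ for the standard normal law on $\mathbb R^d$, $\|\cdot\|$ for the total variation norm, and $\Phi,\phi$ for the standard normal distribution function and density.

\subsection{The coverage theorem}

We quote one result, the Berry--Esseen bound in total variation.
It is due to \citet{SM} for $d=1$.
For general $d$ see \citet[Theorem~19.5]{BR}, and also \citet[Section~2]{BC}.
\begin{quote}\it
Let $Y_1,Y_2,\dots$ be i.i.d.\ in $\mathbb R^d$ with mean zero, identity covariance and $\E|Y_1|^3<\infty$.
If the law of some partial sum has a nonzero absolutely continuous component, then
$\|\mathcal L(n^{-1/2}\sum_{j\le n}Y_j)-\gamma\|=O(n^{-1/2})$.
\end{quote}
Our $Y$ has three moments by (C1).
The sum $Y_1+Y_2$ has an absolutely continuous component, because $F_i$ has a positive density near $\eta_i$ and $(z,z')\mapsto(z+z',z^2+z'^2)$ has nonzero Jacobian for $z\ne z'$.

Split the sum $W$ into its first $\lfloor n/2\rfloor$ terms and the rest.
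Write the laws of the two parts as $\gamma_1+\nu_1$ and $\gamma_2+\nu_2$, where $\gamma_j$ is the centered normal law with the same covariance.
Each $\gamma_j$ is spherical, with coordinate variance in $[1/3,2/3]$.
We have $\|\nu_j\|\le K\eps$ by the quoted bound, and $\int|v|^2\,|\nu_j|(dv)\le2d$.
Multiplying out the convolution gives
\begin{equation}\label{eq:split}
\bigl\|\mathcal L(W)-(\gamma+\nu_1*\gamma_2+\nu_2*\gamma_1)\bigr\|=\|\nu_1*\nu_2\|\le K\eps^2 .
\end{equation}

\begin{lemma}\label{lem:rot}
For every orthogonal matrix $Q$ and every Borel set $E$,
\[
|\Pb(QW\in E)-\Pb(W\in E)|\le K\eps\,(\eps+|Q-I|).
\]
\end{lemma}

\begin{proof}
The normal laws in \eqref{eq:split} are invariant under $Q$.
Applying $Q$ therefore changes $(\nu_1*\gamma_2)(E)$ by $\int g\,d\nu_1$, where $g(v)=f(Qv)-f(v)$ and $f(v)=\gamma_2(E-v)$.
The derivatives of $f$ up to order four are bounded uniformly in $E$, so the second and third derivatives of $g$ at $v$ are at most $K|Q-I|(1+|v|)$.
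Thus $g(v+u)$ differs from its quadratic Taylor polynomial at $v$ by at most
\[
K|Q-I|\,(1+|v|+|u|)\min(|u|^2,|u|^3)\le K|Q-I|\,(2+|v|)\,|u|^3 .
\]
Replacing the summands $\eps Y_j$ one at a time by normal vectors with the same mean and covariance gives $|\int g\,d\nu_1|\le Kn\eps^3|Q-I|=K\eps|Q-I|$.
The term $\nu_2*\gamma_1$ is treated in the same way.
\end{proof}

Put $L=|\Phi^{-1}(\alpha)|+3$.
For a small fixed $c>0$, let $\mathcal N=\{\theta:|\theta-\eta|\le c\}$ and $\mathcal B=\{w:|\eps w|\le c\}$.
Chebyshev's inequality gives $\Pb(W\notin\mathcal B)\le K\eps^2$.

\begin{lemma}\label{lem:pivot}
Let $X$ stand for $T$ or $S$. Then $X_\eta(W)$ converges in law to $N(0,1)$.
For $\theta\in\mathcal N$ and all real $\lambda$ and $x$,
\begin{equation}\label{eq:stable}
\bigl|\Pb\bigl(X_\theta(W)+\lambda(1+|W|^2)\le x\bigr)-\Pb\bigl(X_\eta(W)\le x\bigr)\bigr|\le K(\delta_\theta+|\lambda|).
\end{equation}
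For $-L\le x<y\le L$,
\begin{equation}\label{eq:grow}
\Pb\bigl(x<X_\eta(W)\le y\bigr)\ge (y-x)/K-K\eps^2 .
\end{equation}
\end{lemma}

\begin{proof}
The numerators in \eqref{eq:TS} are $C^3$ functions of $\theta$ and $z=(\eps w,\eps)$ that vanish at $z=0$.
Integrating their gradients along the segment from $0$ to $z$ shows that, on $\mathcal B$,
\[
X_\theta(w)=(w,1)\cdot g(\theta,z),\qquad g\in C^2,\qquad g(\theta,0)=(a_\theta,0),\quad |a_\theta|=1 .
\]
Let $a=a_\eta$.
By Gram--Schmidt, choose orthogonal matrices $Q_\theta$, of class $C^2$ in $\theta$, with $Q_\eta=I$ and $Q_\theta a=a_\theta$.
Then $X_\theta(Q_\theta w)=(w,1)\cdot\tilde g(\theta,z)$, where $\tilde g$ is $C^2$ and $\tilde g(\theta,0)=(a,0)$ for every $\theta$.
Its mixed second derivatives are bounded, so $|\tilde g(\theta,z)-\tilde g(\eta,z)|\le K|\theta-\eta||z|$.
Hence, on $\mathcal B$,
\begin{equation}\label{eq:close}
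|X_\theta(Q_\theta w)-X_\eta(w)|\le K\delta_\theta(1+|w|^2).
\end{equation}
The same representation shows that the derivative of $X_\eta$ in the direction $a$ is $1+O(|z|)$.
For small $c$ it therefore gives, on $\mathcal B$,
\begin{equation}\label{eq:slope}
\tfrac12\le\partial_aX_\eta(w)\le2,\qquad |X_\eta(w)-a\cdot w|\le K\eps(1+|w|^2).
\end{equation}
The convergence in law follows from the second bound.

To prove \eqref{eq:stable}, consider the strip $E=\{w\in\mathcal B:|X_\eta(w)-x|\le\delta(1+|w|^2)\}$.
For a point $p$ and an integer $k$, the slope bound shows that $\{u\in[k,k+1]:p+ua\in E\}$ has length at most $K\delta(1+|p|^2)(1+k^2)$.
Sum over $k$ against the normal density, and then integrate over the directions orthogonal to $a$.
This gives $\gamma(E)\le K\delta$ and $\gamma_j(E-v)\le K\delta(1+|v|^2)$, so \eqref{eq:split} yields
\[
\Pb(W\in E)\le K(\delta+\eps^2).
\]
By Lemma~\ref{lem:rot}, we may replace $W$ by $Q_\theta W$ in the first probability in \eqref{eq:stable} at a cost of $K\delta_\theta$.
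By \eqref{eq:close}, the two events then differ only if $W\notin\mathcal B$ or $W\in E$, with $\delta=K(\delta_\theta+|\lambda|)$.
This proves \eqref{eq:stable}.

To prove \eqref{eq:grow}, let $E'=\{w\in\mathcal B:x<X_\eta(w)\le y\}$.
Every line parallel to $a$ meets $E'$ in length at most $2(y-x)$.
The two terms of \eqref{eq:split} that contain $\nu_j$ therefore contribute at most $K\eps(y-x)$ in absolute value.
On the other hand, if $p\perp a$ and $|p|\le1$, then by \eqref{eq:slope} the segment $\{p+ua:|u|\le L+1\}$ meets $E'$ in length at least $(y-x)/2$.
So $\gamma(E')\ge(y-x)/K$, and \eqref{eq:split} gives \eqref{eq:grow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $h$ takes values in $[0,1]$, so does $\RD$.

We record two consequences of Lemma~\ref{lem:pivot}.
For $X=S$, it gives $q\to\Phi^{-1}(\alpha)$ and, with $\theta=\eta$ and $\lambda=\eps^2$,
\begin{equation}\label{eq:q}
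\alpha\le J(q)\le J(q-\eps^2)+K\eps^2\le\alpha+K\eps^2 .
\end{equation}
For $X=T$, it says that $H_\theta$ is within $K\delta_\theta$ of $H_\eta$, whose increments satisfy \eqref{eq:grow}.
So if the constant $K_1$ is large enough, then for $\theta,\theta'\in\mathcal N$ and $|x|\le L-1$,
\begin{equation}\label{eq:compare}
H_{\theta'}(x-b)+\eps^2\le H_\theta(x)\le H_{\theta'}(x+b)-\eps^2,\qquad b=K_1(\delta_\theta+\delta_{\theta'}).
\end{equation}

\emph{Step 1: calibration.}
Fix $c'\le c$ so small that $|\eps W|\le c'$ and $|\eps W_j^*|\le c'$ force $\hat\eta,\eta_j^*\in\mathcal N$.
Each of these two inequalities fails with probability at most $K\eps^2$.
Condition on data with $|\eps W|\le c'$, and write $\Pb^*$ for the conditional probability.
With a constant $K_2$ to be chosen, set
\[
x_\pm=q\pm K_2\delta_{\hat\eta},\qquad
y_\pm=\hat R+\eps\tau(\hat\eta)x_\pm,\qquad
u_\pm=H_{\hat\eta}(x_\pm)=\Pb^*(\hat R_1^*\le y_\pm).
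\]
Let $U_j=\Pb^*(\hat R_{j1}^{**}\le\hat R\mid W_j^*)$ and $S_j^*=S_{\hat\eta}(W_j^*)$.
When $|\eps W_j^*|\le c'$, the definitions give $U_j=H_{\eta_j^*}(S_j^*)$.
In that case also $|\eta_j^*-\hat\eta|\le K\eps(1+|W_j^*|)$, so
\[
K_1(\delta_{\hat\eta}+\delta_{\eta_j^*})\le\Delta_j:=K\delta_{\hat\eta}(1+|W_j^*|^2),
\]
and \eqref{eq:compare} gives the implications
\[
S_j^*+\Delta_j\le x_+\ \Longrightarrow\ U_j\le u_+-\eps^2,\qquad
S_j^*-\Delta_j>x_-\ \Longrightarrow\ U_j\ge u_-+\eps^2 .
\]
Now apply \eqref{eq:stable} to $S$ at $\theta=\hat\eta$:
\[
\Pb^*(U_j\le u_+-\eps^2)\ge J(x_+)-K\delta_{\hat\eta},\qquad
\Pb^*(U_j<u_-+\eps^2)\le J(x_-)+K\delta_{\hat\eta}.
\]
Here $K$ does not depend on $K_2$.
By \eqref{eq:grow} and \eqref{eq:q}, we can therefore fix $K_2$ so large that
\begin{equation}\label{eq:bracket}
\Pb^*(U_j<u_-+\eps^2)<\alpha<\Pb^*(U_j\le u_+-\eps^2).
\end{equation}

\emph{Step 2: simulation error.}
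Keep $n$ and the data fixed, and let $B,C\to\infty$.
Given $W_j^*$, the count $C\hat u_j$ is binomial with success probability $U_j$.
By Chebyshev's inequality, the expected fraction of indices $j$ with $|\hat u_j-U_j|\ge\eps^2/2$ is at most $n^2/C$, whatever the dependence between them.
The $U_j$ are i.i.d., and $\hat p(y)=B^{-1}\#\{j:\hat R_j^*\le y\}$ satisfies $\hat p(y_\pm)\to u_\pm$ in probability.
By \eqref{eq:bracket} and the law of large numbers, the following therefore holds with $\Pb^*$-probability tending to one: fewer than $B\alpha$ of the $\hat u_j$ are at most $\hat p(y_-)$, and more than $B\alpha$ are at most $\hat p(y_+)$.
On this event $\hat p(y_-)<\hat\alpha\le\hat p(y_+)$, and \eqref{eq:dbpt} gives
\[
y_-<\RD\le y_+ .
\]

\emph{Step 3: coverage.}
On $\{|\eps W|\le c'\}$ we have $R=\hat R+\eps\tau(\hat\eta)S_\eta(W)$ and $K_2\delta_{\hat\eta}\le K\eps^2(1+|W|^2)$.
Average Step~2 over the data, using bounded convergence.
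Up to $O(\eps^2)$, the lower and upper limits of $\Pb(R\ge\RD)$ as $B,C\to\infty$ then lie between the two numbers
\[
\Pb\bigl(S_\eta(W)\mp K\eps^2(1+|W|^2)>q\bigr).
\]
By \eqref{eq:stable} and \eqref{eq:q}, both equal $1-\alpha+O(\eps^2)$.
\end{proof}

\subsection{The counterexamples}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Take one component with a uniform log-lifetime, and take $t$ below the support of the lifetime.
Then $R=1$, so the coverage is $1$ for all $n$, $B$ and $C$.

(b) Fix $\beta\in(p/2,3)$ and put $\rho=\eps^{\beta-2}$, so that $\rho\to0$ and $\eps=o(\rho)$.
Let $\Pb(\Pi>v)=v^{-2\beta}$ for $v\ge1$.
Let $V=\kappa(\E\Pi-\Pi)$, with $\kappa>0$ chosen to give variance $1/2$.
Take $Z=V+N$, where $N$ is an independent centered normal variable with variance $1/2$.
Then $Z$ has a smooth positive density and $\E|Z|^p<\infty$.
The lifetime has all moments because $V$ is bounded above.

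The reliability is strictly increasing in $\vartheta=-\eta$, so we may run the algorithm on that scale, with $\hat\vartheta=(\vartheta+\bar Z)/M$.
Put $D=\sqrt n(M-1)$ and $\omega(y)^2=\frac12+\mathrm{var}(V-yZ^2/2)$.
Since $\bar N$ is independent of $(\bar V,M)$,
\begin{equation}\label{eq:Lambda}
\Pb_\vartheta(\hat\vartheta\le y)=\Lambda\Bigl(y,\frac{y-\vartheta}{\eps\,\omega(y)}\Bigr),\qquad
\Lambda(y,x)=\E\,\Phi\bigl(\sqrt2\,\{\omega(y)x+yD-\sqrt n\,\bar V\}\bigr).
\end{equation}

\emph{Step 1: the effect of the tail.}
We claim that, in $C^1$ on compact subsets of $(0,\infty)\times\mathbb R$,
\begin{equation}\label{eq:frac}
\Lambda(y,x)=\Phi(x)+\rho\,b(y)\chi(x)+o(\rho),
\end{equation}
where, with $\ell(y)=\kappa^2y/\{2\omega(y)\}$,
\[
b(y)=\beta\,\Gamma(-\beta)\,\ell(y)^\beta,\qquad
\chi(x)=-\frac1{2\pi}\int e^{-i\xi x-\xi^2/2}(i\xi)^{\beta-1}\,d\xi .
\]

First replace $D$ by $D_0=\sqrt n(\overline{Z^2}-1)/2$ in \eqref{eq:Lambda}.
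With $\Omega=1+|W|$, formula \eqref{eq:est} gives $|D-D_0|\le K\min(\Omega,\eps\Omega^2)$.
So $\Lambda$ and its first derivatives change by at most
\[
K\,\E\{\Omega\min(1,\eps\Omega^2)\}\le K\eps^r\,\E\,\Omega^{1+2r}\qquad(0<r<1).
\]
Choose $\beta-2<r<(\beta-1)/2$.
The last moment is then bounded, by the Marcinkiewicz--Zygmund inequality, and the change is $o(\rho)$.

After this replacement, $\Lambda(y,\cdot)$ is a distribution function with characteristic function
\[
\varphi_n(y,\xi)=e^{-\xi^2/\{4\omega(y)^2\}}\Bigl(1-\frac{\xi^2\,\E\zeta^2}{2n}+\E\,k(\eps\xi\zeta)\Bigr)^n,
\]
where $\zeta=\{V-y(Z^2-1)/2\}/\omega(y)$ and $k(v)=e^{iv}-1-iv+v^2/2$.
The variable $u=\eps\Pi^2$ has density $\beta\eps^\beta u^{-\beta-1}$ on $(\eps,\infty)$.
For fixed $u$ and $N$ we have $\eps\zeta\to-\ell(y)u$ in $C^1$ as a function of $y$, and $|\eps\zeta|+|\eps\,\partial_y\zeta|\le K(1+N^2)u$.
Also $|k(v)|+|vk'(v)|\le K\min(v^2,|v|^3)$.
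Dominated convergence gives
\[
\frac n\rho\,\E\,k(\eps\xi\zeta)\longrightarrow\beta\int_0^\infty k(-\xi\ell(y)u)\,u^{-\beta-1}\,du=b(y)(i\xi)^\beta
\]
in $C^1$ as a function of $y$, with $C^1$ norm at most $K|\xi|^\beta$.
Hence $(\varphi_n-e^{-\xi^2/2})/\rho\to b(y)(i\xi)^\beta e^{-\xi^2/2}$ in the same sense.
Its $C^1$ norm is at most $K(\xi^2+\xi^6)e^{-\xi^2/K}$, by the inequality $|v^n-w^n|\le n|v-w|$ for $|v|,|w|\le1$.
Fourier inversion now proves \eqref{eq:frac}.

The function $\chi$ is analytic, and $\chi(0)$ is a nonzero multiple of $\cos\{\pi(\beta-1)/2\}\ne0$.
So for all but countably many $\alpha$, the number $z=\Phi^{-1}(1-\alpha)$ satisfies $z\{\chi(z)+\chi(-z)\}\ne0$.
Since $b$ is not constant, we can fix a true value $\vartheta_0>0$ with $b'(\vartheta_0)\ne0$.

\emph{Step 2: the coverage.}
Let $\vartheta$ range over a compact neighborhood $\mathcal I\subset(0,\infty)$ of $\vartheta_0$, and put $A=(\hat\vartheta-\vartheta)/\{\eps\omega(\vartheta)\}$.
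By \eqref{eq:Lambda}, \eqref{eq:frac} and $\eps=o(\rho)$,
\[
\Pb_\vartheta(A\le x)=\Phi(x)+\rho\,b(\vartheta)\chi(x)+o(\rho),
\]
locally in $C^1$ as a function of $(\vartheta,x)$.
The $1-\alpha$ quantile $z_n(\vartheta)$ of $A$ therefore satisfies $z_n\to z$ and $z_n'=-\rho\,b'\chi(z)/\phi(z)+o(\rho)$, uniformly on $\mathcal I$.
By \eqref{eq:Lambda}, an estimate resampled from $\hat\vartheta$ is at most $\vartheta$ with probability $\Lambda(\vartheta,-A)$.
The $\alpha$ quantile of this probability is unique and equals $\alpha_n(\vartheta)=\Lambda(\vartheta,-z_n(\vartheta))$.
Uniformly on $\mathcal I$,
\[
\alpha_n\to\alpha,\qquad \alpha_n'=\rho\,b'\,\{\chi(z)+\chi(-z)\}+o(\rho).
\]

Now sample at $\vartheta_0$, and note that $\Pb(\hat\vartheta\notin\mathcal I)=O(\eps^2)$.
Coverage means $\hat\alpha\le\hat p(R)$.
If $\hat\vartheta\in\mathcal I$, then, as in Step~2 of the previous proof, $\hat\alpha\to\alpha_n(\hat\vartheta)$ and $\hat p(R)\to\Lambda(\vartheta_0,-A)$ in probability as $B,C\to\infty$.
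Consider
\[
x\longmapsto\Lambda(\vartheta_0,-x)-\alpha_n\bigl(\vartheta_0+\eps\omega(\vartheta_0)x\bigr).
\]
This function tends to $\Phi(-x)-\alpha$ locally in $C^1$.
Its first term is decreasing, and its second tends to $\alpha$ uniformly.
It therefore has a single zero $x_n$, and $x_n\to z$.
The limiting coverage is thus $\Pb(A\le x_n)+O(\eps^2)$.
Since $\Lambda(\vartheta_0,-z_n(\vartheta_0))=\alpha_n(\vartheta_0)$, the mean value theorem gives
\[
-\{\phi(z)+o(1)\}\{x_n-z_n(\vartheta_0)\}=\alpha_n\bigl(\vartheta_0+\eps\omega(\vartheta_0)x_n\bigr)-\alpha_n(\vartheta_0).
\]
The density of $A$ tends to $\phi$ locally uniformly, so the coverage is
\[
1-\alpha-\eps\rho\,\omega(\vartheta_0)\,b'(\vartheta_0)\,z\,\{\chi(z)+\chi(-z)\}+o(\eps\rho).
\]
The coefficient of $\eps\rho$ is nonzero, and $n\eps\rho=n^{(3-\beta)/2}\to\infty$.
\end{proof}

\end{document}
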